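# The Entrance Cost of Lewis Weights: A Phase Transition at $p=4$

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the logarithmic entrance phase of Song's algorithm [Son26] for $\ell_p$-Lewis weights, $p\ge4$, can be made sublogarithmic. In his black-box exact-real leverage-score model, we prove that this is possible if and only if $p=4$. For every fixed $p>4$ there is a $c>0$ such that no deterministic algorithm with $c\log m$ rounds approximates the weights of every $m$-row matrix, even within a factor $m^c$. Moreover, an $\epsilon$-estimate takes $\Theta(\log(m/\epsilon))$ rounds for $\exp(-m^c)\le\epsilon\le1/2$. At $p=4$, we improve the known $O(\log m)$ bound to $O(\log m/\log\log m)$ for all $\epsilon\ge\exp(-\sqrt{\log m})$. The lower bound places no restriction on the size or precision of the queries. It combines an adversary that moves along smooth fibers of the oracle with a chain of rows that amplifies errors when $p>4$.

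## 1 Introduction

Lewis weights [Lew78] extend leverage scores from $\ell_2$ to $\ell_p$. Cohen and Peng [CP15] used them for row sampling and computed them by repeatedly evaluating the leverage scores of a rescaled matrix. For fixed $p<4$, each evaluation shrinks the logarithm of the approximation factor geometrically. Thus $O(\log(1/\theta))$ rounds give a factor $m^\theta$, and $O(\log\log m)$ rounds give a constant factor.

For $p\ge4$, Fazel, Lee, Padmanabhan, and Sidford [FLPS22] showed that $O(p^3\log(mp/\epsilon))$ rounds suffice, and Gribling, Sidford, and Zhang [GSZ26] reduced this to $O(p^2\log(m/\epsilon))$. Song [Son26] obtained $O(p\log(mp)+\sqrt p\log(1/\epsilon))$. Padmanabhan [Pad26] proved that the fixed-point iteration of Lee [Lee16] needs only $O(p\log(mp/\epsilon))$ rounds; see also Chu and Li [CL26]. These results remove the barrier at $p=4$ as far as $\epsilon$ is concerned. Each of the displayed bounds, however, pays $\log m$ where Cohen and Peng pay $\log\log m$.

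Song's analysis makes this cost look avoidable. One step of his method resets the fourth-moment curvature of the matrix potential to a constant, in every dimension. The entrance phase nevertheless lasts $\log m$ rounds, because a divergence summed over all eigenvalues must become small before any single eigenvalue is controlled. We determine whether this cost belongs to the analysis or to the problem.

### 1.1 Our results

Table 1: Rounds needed for a $1/2$-estimate, with $p$ fixed.

| Year | Authors | Reference | Range | Bound |
|---|---|---|---|---|
| 2015 | Cohen and Peng | [CP15] | $p<4$ | $O(\log\log m)$ |
| 2022 | Fazel, Lee, Padmanabhan, and Sidford | [FLPS22] | $p\ge4$ | $O(\log m)$ |
| 2026 | Gribling, Sidford, and Zhang; Song; Padmanabhan | [GSZ26, Son26, Pad26] | $p\ge4$ | $O(\log m)$ |
| 2027 | This paper | Theorem 1.1 | $p>4$ | $\Omega(\log m)$ |
| 2027 | This paper | Theorem 1.2 | $p=4$ | $O(\log m/\log\log m)$ |

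**Theorem 1.1** (Lower bound, informal version of Theorem 4.3). *For every fixed $p>4$ there is a $c>0$ such that approximating $\ell_p$-Lewis weights within a factor $m^c$ requires more than $c\log m$ exact oracle rounds. For $\exp(-m^c)\le\epsilon\le1/2$, the round complexity of an $\epsilon$-estimate is $\Theta(\log(m/\epsilon))$.*

**Theorem 1.2** (Critical exponent, informal version of Theorem 5.1). *For $p=4$ and $\epsilon\ge\exp(-\sqrt{\log m})$, an $\epsilon$-estimate can be computed in $O(\log m/\log\log m)$ oracle rounds.*

Hence the known bounds are optimal in $m$ and $\epsilon$ for each $p>4$, and they are not optimal at $p=4$. A small polynomial approximation factor costs $O(1)$ rounds below the threshold and $\Theta(\log m)$ rounds above it. We have found no earlier lower bound for this model in the literature.

Theorem 1.1 concerns deterministic algorithms, as does the model of [Son26]. We do not determine the best dependence on $p$, and we do not prove a matching lower bound at $p=4$.

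## 2 Technique Overview

**Smooth fibers.** We use a resisting oracle in the tradition of Nemirovski and Yudin [NY83]; Kerger [Ker26] gives a recent one for exact function values. Exact nonlinear answers require care. Krieg, Novak, and Ullrich [KNU24] showed that $O(\log N)$ adaptive continuous measurements recover a vector in $\mathbb R^N$ to any precision, so continuity and a count of parameters are not enough. Our queries may also be arbitrarily ill-conditioned. Lemma 4.9 uses Sard's theorem to keep a closed smooth manifold of inputs consistent with all answers. Lemma 4.10 minimizes a penalized objective on this manifold, in the spirit of Ekeland's principle [Eke74]. Only the Lagrange condition is used, so no bound on curvature is needed.

**Hiding the optimum.** A gadget has one layer of movable rows for each round. The adversary alternates two moves. The first uses the distance of the optimal matrix from past queries to perturb the optimal weights on a new layer. The second uses those weights to perturb the optimal matrix on a new block of coordinates. Lemma 4.8 finds directions in which no Lagrange multipliers can obstruct these moves. It counts sign patterns, following Warren [War68] and Goldberg and Jerrum [GJ95]. A fourth-moment bound controls the response of the optimum (Lemma 4.6). Each move loses a constant factor, so an uncertainty of $e^{-O(t)}$ survives $t$ rounds.

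**Amplification.** Changing a quadratic form by a factor $e^y$ changes the coefficient of its row in the optimality equation by $e^{(p/2-1)y}$. When $p>4$, this is an expansion. Lemma 4.12 realizes a fixed part of it at every level of a chain of shrinking subspaces. Attached to $e^{O(t)}$ independent gadgets, the chain turns their uncertainty into a factor $e^t$ in one Lewis weight.

**The critical exponent.** At $p=4$, a step of Lee's iteration centers the logarithmic error, halves it, and averages it. Centering has norm two on $L_\infty$, but its norm on $L_s$ is smaller by about $(\log s)/s$ [Fra90]. Lemma 5.3 is a nonlinear counterpart of this fact. It makes an $s$th-moment potential fall by a power of $s$ in every round, and we take $s$ to be a power of $\log m$.

## 3 Preliminaries

We write $|x|$ for the Euclidean norm and $\mathrm{sv}_j(B)$ for the $j$th largest singular value of $B$. A matrix $A\in\mathbb R^{m\times n}$ with rows $a_i^\top$ is *non-degenerate* if its rank is $n$ and none of its rows vanishes. Put $\gamma:=p/2$ and $\beta:=\gamma-1$.

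**Definition 3.1** (Oracle model [Son26]). *An algorithm receives $m,n,p$ and the required accuracy. In each round it chooses $v\in\mathbb R^m_{>0}$ and receives the exact vector*
$$\mathcal O_A(v):=\big(v_i\,a_i^\top(A^\top\mathrm{Diag}(v)A)^{-1}a_i\big)_{i=1}^m .$$
*In the lower bound, its queries and output may be arbitrary functions of what it has received. Round complexity for a given $m$ is the worst case over $n$ and over non-degenerate $A$.*

**Definition 3.2** (Lewis weights). *The vector $\sigma_p(A)$ is the unique positive solution of $w=\mathcal O_A(w^{1-2/p})$. A vector $\widehat w$ is an $\epsilon$-estimate if all ratios $\widehat w_i/\sigma_p(A)_i$ lie in $[1-\epsilon,1+\epsilon]$, and a $\Gamma$-approximation if they lie in $[1/\Gamma,\Gamma]$.*

A *row $a_i$ of mass $\omega_i>0$* stands for the matrix row $\omega_i^{1/p}a_i^\top$. The matrix potential is then
$$F(M):=-\log\det M+\frac1\gamma\sum_i\omega_i(a_i^\top Ma_i)^\gamma .$$
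It has a unique minimizer $M_*\succ0$ [GSZ26, Son26]. With $q_i:=a_i^\top M_*a_i$,
$$M_*^{-1}=\sum_i\omega_iq_i^\beta a_ia_i^\top,\qquad \sigma_p(A)_i=\omega_iq_i^\gamma\le1. \tag{1}$$

The next lemma is the usual self-concordance estimate. It also shows that $M_*$ depends continuously on the rows.

**Lemma 3.3** (Small gradient). *If $M\succ0$ and $\|M\|_{\rm op}\|\nabla F(M)\|_{\rm F}\le1/2$, then $\|M_*-M\|_{\rm F}\le2\|M\|_{\rm op}^2\|\nabla F(M)\|_{\rm F}$.*

*Proof.* Let $\lambda_j$ be the eigenvalues of $M^{-1/2}M_*M^{-1/2}$. Put $x:=(\sum_j(\lambda_j-1)^2)^{1/2}$ and $g:=\|M\|_{\rm op}\|\nabla F(M)\|_{\rm F}$. Since $F+\log\det$ is convex,
$$gx\ge\langle-\nabla F(M),M_*-M\rangle\ge\langle M^{-1}-M_*^{-1},M_*-M\rangle=\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}\ge\frac{x^2}{1+x}.$$
Hence $x\le2g$. □

We use the following form of the initial fourth-moment estimate in [Son26, Lemma 4.9].

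**Lemma 3.4** (Fourth-moment bound). *If $|a_i|^2\le2$ and $\sum_i\omega_ia_ia_i^\top\preceq\nu I$, then for every symmetric $X$ and every vector $x$,*
$$\sum_i\omega_i(a_i^\top Xa_i)^2\le2\nu\|X\|_{\rm F}^2,\qquad\Big\|\sum_i\omega_ix_ia_ia_i^\top\Big\|_{\rm F}^2\le2\nu\sum_i\omega_ix_i^2 .$$

*Proof.* The first bound follows from $(a^\top Xa)^2\le|a|^2a^\top X^2a$. The second is its adjoint. □

**Fact 3.5** (Counting patterns).

*(a) For $N\ge K\ge2$, any $N$ real polynomials of degree at most $D$ in $K$ variables have at most $(50DN/K)^K$ sign patterns [Mat02, Theorem 6.2.1].*

*(b) Consider $N$ conditions on a common real parameter vector, each an existentially quantified system of real polynomial equations and inequalities. Suppose that in each system the number of variables, the number of polynomials, and the degrees are at most $S$. Then the conditions have at most $(2N)^{\mathrm{poly}(S)}$ truth patterns.*

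Part (b) follows from part (a), because quantifier elimination expresses each condition through the signs of $2^{\mathrm{poly}(S)}$ polynomials of degree $2^{\mathrm{poly}(S)}$ [BPR06, Theorem 14.16].

## 4 Smooth fibers and amplification above $p=4$

Fix $p>4$, so that $\beta>1$. Implicit constants in this section depend only on $p$. Subsection 4.1 defines the two components of the hard instance, and Subsection 4.2 combines them. Subsections 4.3–4.5 construct the adversary, and Subsection 4.6 constructs the amplifier.

### 4.1 The query game and the chain potential

We split an oracle call into two polynomial queries.

**Definition 4.1** (Query game). *A gadget is a list of rows with public masses. Some rows are fixed and public, and the others are movable. A configuration specifies the movable rows. In each round, the player first submits a real vector $y$ and receives $\sum_iy_ia_ia_i^\top$, summed over the movable rows. The player then submits a symmetric matrix $X$ and receives $a_i^\top Xa_i$ for every movable row. The adversary may change the configuration at any time, provided that all previous answers remain correct.*

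**Definition 4.2** (Chain). *A chain is specified by positive integers $D_j$, numbers $c_j>0$, and numbers $\kappa_j\in(0,1)$, for $1\le j\le K$. Its solution on input $x_0>0$ is the unique minimizer over $x_1,\dots,x_K>0$ of*
$$\sum_{j=1}^K\Big(-D_j\log x_j+\frac{c_j}\gamma s_j^\gamma\Big),\qquad s_j:=(1-\kappa_j)x_{j-1}+\kappa_jx_j. \tag{2}$$

### 4.2 Main theorem

**Theorem 4.3** (Formal version of Theorem 1.1). *For every $p>4$ there is a $c>0$ such that the following statements hold in the model of Definition 3.1, for all sufficiently large $m$.*

*(a) Computing an $m^c$-approximation of $\sigma_p(A)$ requires more than $c\log m$ rounds.*

*(b) For $\exp(-m^c)\le\epsilon\le1/2$, computing an $\epsilon$-estimate has round complexity $\Theta(\log(m/\epsilon))$.*

*Proof.* We use Lemmas 4.11 and 4.12, which are proved below.

**Proof of part (a).** Fix an integer $t\ge1$. Lemma 4.11 supplies a gadget with $\mathrm{poly}(t)$ rows in $\mathbb R^{n_0}$. After $t$ rounds its adversary still has two consistent configurations whose optimal matrices differ by some $\Delta$ with $\|\Delta\|_{\rm F}\ge e^{-Ct}$. Both matrices are within $1/4$ of $I$ in operator norm.

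Let $\mathcal U$ consist of the coordinate vectors $e_a$ and the vectors $(e_a+e_b)/\sqrt2$ with $a<b$. Since $\sum_{u\in\mathcal U}|u^\top\Delta u|\ge\max_{a,b}|\Delta_{ab}|$,
$$\frac1{|\mathcal U|}\sum_{u\in\mathcal U}|u^\top\Delta u|\ge10\epsilon_0,\qquad\epsilon_0:=\frac{e^{-Ct}}{10n_0^3}. \tag{3}$$

*The instance.* Take $G$ gadgets on disjoint sets of coordinates, where $G$ is chosen below, and take the chain of Lemma 4.12 with parameters $(\epsilon_0,t)$. For every pair $(u,\vartheta)\in\mathcal U\times(\epsilon_0\mathbb Z\cap[1/2,2])$ and every level $j$, add $D_j$ new coordinates. A *block* is either a gadget space or a single new coordinate.

For a block-diagonal $M$ with gadget blocks $M_g$, and for each pair $(u,\vartheta)$, put
$$x_0:=\frac1{\vartheta G}\sum_{g=1}^Gu^\top M_gu,$$
and let $x_j$ be the average diagonal entry of $M$ at level $j$. Each $s_j$ in Eq. (2) then has the form $\sum_bf_b^\top M_bf_b$, with a fixed vector $f_b$ in each block $b$.

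Let $Q$ be the least power of two that is at least the number of blocks. Assign distinct characters $\chi_b$ of $(\mathbb Z/2)^{\log_2Q}$ to the blocks. For each $s_j$ and each group element $\pi$, add the fixed row $(\chi_b(\pi)f_b)_b$ with mass $c_j/Q$.

*The optimum.* The sign matrices $\bigoplus_b\chi_b(\pi)I$ permute the rows up to sign and preserve their masses. The row span therefore contains every block component of every row, so the matrix is non-degenerate. By uniqueness, $M_*$ commutes with these sign matrices and is block diagonal. Its entries within a level are equal, by strict convexity of $-\log$. Consequently, each chain is at its solution for the input $x_0$ determined by $M_*$, and its last rows have Lewis weight $c_Ks_K^\gamma/Q$.

We check that the chains barely affect the gadgets. Every gadget contains the coordinate vectors with mass at least $1/2$, so Eq. (1) bounds the diagonal entries of $M_g$ by two. Hence $\|M_g\|_{\rm op}\le2n_0$ and $x_0\le8$, and Lemma 4.12 gives $s_1\le8$. If $F_g$ is the potential of gadget $g$ alone, stationarity gives
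$$\nabla F_g(M_g)=-\frac1G\sum_{(u,\vartheta)}\frac{c_1(1-\kappa_1)s_1^\beta}{\vartheta}\,uu^\top .$$
The right-hand side has norm $e^{O(t)}/G$. By Lemma 3.3, some $G=e^{O(t)}$ ensures that every $M_g$ is within $\epsilon_0$ of the minimizer of $F_g$. The whole matrix then has at most $e^{C't}$ rows, where $C'$ depends only on $p$.

*The adversary.* Run a separate adversary in each gadget. Given an oracle query $v$, submit $y_i:=v_i\omega_i^{2/p}$ to all gadgets. Their answers and the fixed rows determine $N:=A^\top\mathrm{Diag}(v)A$. Submit to each gadget its diagonal block of $N^{-1}$. These answers determine $\mathcal O_A(v)$. Thus any choice of one consistent configuration per gadget produces the same oracle transcript.

After $t$ rounds, average Eq. (3) over the gadgets. For some $u$, the average of $|u^\top\Delta u|$ is at least $10\epsilon_0$. Form $A^-$ by choosing in each gadget the configuration whose own optimum has the smaller value of $u^\top Mu$, and form $A^+$ from the other configurations. The two averages of these values satisfy $\alpha^\pm\in[3/4,5/4]$ and $\alpha^+-\alpha^-\ge10\epsilon_0$.

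Choose a grid point $\vartheta\in[\alpha^-+\epsilon_0,\alpha^-+2\epsilon_0]$. The chain $(u,\vartheta)$ has input at most one in $A^-$, and at least $1+7\epsilon_0/\vartheta\ge e^{\epsilon_0}$ in $A^+$. By Lemma 4.12, one Lewis weight differs between $A^-$ and $A^+$ by a factor of at least $e^t$. No output is a $\Gamma$-approximation for both when $\Gamma<e^{t/2}$.

Take $t:=\lfloor(\log m)/C'\rfloor$, and add an identity matrix as a direct summand to obtain exactly $m$ rows. This proves part (a) for any $c\le1/(5C')$.

**Proof of part (b).** The upper bound is [Son26, Theorem 4.4]. For $\epsilon\ge1/m$, the lower bound follows from part (a). For smaller $\epsilon$, run the same simulation on one gadget, with $t:=\lfloor C^{-1}\log(1/(8\epsilon))\rfloor$. If $c$ is small enough, the gadget has at most $m$ rows and can be padded as above. Lemma 4.11 leaves two consistent matrices with a weight ratio of at least
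$$1+e^{-Ct}\ge1+8\epsilon>\frac{1+\epsilon}{1-\epsilon}.$$
They have no common $\epsilon$-estimate. □

### 4.3 The layered gadget

Fix $t\ge1$ and put $T:=t+2$. We choose parameters in the following order.

- $\delta\le10^{-4}$ is a sufficiently small absolute constant, with $1/\delta$ an integer. Put $r_0:=\sqrt\delta/8$ and $\zeta:=r_0\sqrt\delta/6$.
- $d:=C_0T^2$ and $k:=d^{C_1}$, where $C_0,C_1$ are sufficiently large absolute integers and $\delta C_0$ is an integer.
- $\mu>0$ is sufficiently small in terms of $p$. Up to Lemma 4.10, implicit constants do not depend on $\mu$.

In Subsections 4.3–4.5 we use the normalized inner products $\langle\phi,\psi\rangle:=\phi^\top\psi/k$ on $\mathbb R^k$ and $\langle X,Y\rangle:=\operatorname{tr}[XY]/d$ on symmetric matrices. Their norms are written $\|\cdot\|$. For a list of $k$ rows, $\|a\|^2:=\frac1k\sum_i|a_i|^2$.

The first lemma chooses rows that detect every matrix with many large singular values, even after the rows are perturbed.

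**Lemma 4.4** (Initial rows). *There are unit vectors $z_1,\dots,z_k\in\mathbb R^{2d}$ with $\frac1k\sum_iz_iz_i^\top\preceq I/d$ and the following property. For every space $\mathcal N$ of symmetric matrices with $\dim\mathcal N\le2T+1$, all but $\delta k/2$ indices $i$ satisfy*
$$|Ba|\ge r_0\,\mathrm{sv}_{\delta d+1}(B)\qquad\text{whenever }B\in\mathcal N\text{ and }|a-z_i|\le r_0. \tag{4}$$

*Proof.* Put $P(B):=B^2(I+B^2)^{-1}$. Call a unit vector $z$ *exceptional for $\mathcal N$* if some $B\in\mathcal N$ has $\operatorname{tr}P(B)\ge\delta d/2$ and $z^\top P(B)z\le\delta/16$. If Eq. (4) fails, scale $B$ so that $\mathrm{sv}_{\delta d+1}(B)=1$. Then the trace condition holds, and $|P(B)^{1/2}z_i|\le|Ba|+|a-z_i|\le2r_0$. Hence $z_i$ is exceptional.

Fix $\mathcal N$. Classify its members by comparing every entry of $P(B)$ with a grid of mesh $\delta/(32d)$ in $[-1,1]$. After multiplication by $\det(I+B^2)$, these comparisons are polynomial of degree at most $4d$. Fact 3.5-(a) gives $d^{O(T)}$ classes. Within one class, the matrices $P(B)$ differ by at most $\delta/16$ in operator norm.

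From each class that has one, choose a representative $P$ of trace at least $\delta d/2$. Every exceptional $z$ satisfies $z^\top Pz\le\delta/8$ for some representative. For uniform $z$, this quadratic form has mean at least $\delta/4$. Concentration on the sphere bounds the probability of being exceptional by $d^{O(T)}e^{-\Omega(\delta^2d)}\le\delta/4$.

Being exceptional is an existential polynomial condition of size $\mathrm{poly}(d)$ on a spanning list of $\mathcal N$, since $P(B)$ is defined by $(I+B^2)P=B^2$. By Fact 3.5-(b), the exceptional sets have VC dimension $\mathrm{poly}(d)$. The Vapnik–Chervonenkis theorem [VC71] says that $\mathrm{poly}(d/\delta)$ independent samples estimate all their probabilities within $\delta/4$, with probability at least $3/4$. Thus independent uniform $z_i$ have the required property with this probability. Finally, $\mathbb E\|\frac1k\sum_iz_iz_i^\top-I/(2d)\|_{\rm F}^2\le1/k$, so the covariance bound also holds with probability at least $3/4$. □

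**Definition 4.5** (Layered gadget). *The gadget lives in $E_0\oplus\dots\oplus E_{t+1}$, where each $E_j$ is a copy of $\mathbb R^d$. It has three kinds of rows.*

- *For $1\le j\le t+1$, layer $j$ has $k$ movable rows in the window $W_j:=E_{j-1}\oplus E_j$. They start at $z_1,\dots,z_k$, and each has mass $\omega:=\mu d/(2k)$.*
- *The anchors are the coordinate vectors. They are fixed and have mass $1-\mu$.*
- *The fillers are fixed unit rows, chosen so that the non-anchor rows initially satisfy $\sum_i\omega_ia_ia_i^\top=\mu I$.*

Each layer initially contributes at most $\mu I/2$ on its window, and each $E_j$ lies in at most two windows. The fillers can therefore be taken from a spectral decomposition of the remainder. By Eq. (1), the initial optimum is $M_*=I$. We call a configuration *calm* if $\|M_*-I\|_{\rm op}<\mu^2$ and $|q_i-1|<\mu^2$ for every row. In Subsections 4.3–4.5, we write $v_i:=q_i^\beta$.

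Consider a configuration with optimal quantities $M^\circ,q^\circ,v^\circ$, and replace the rows $a^\circ$ of one layer by $a$. Define the residuals
$$r_i:=a_i^\top M^\circ a_i-q_i^\circ,\qquad R:=\omega\sum_{i=1}^kv_i^\circ\big(a_ia_i^\top-a_i^\circ a_i^{\circ\top}\big). \tag{5}$$
They are polynomials in $a$. The next lemma shows that they approximately determine the changes $\Delta M,\Delta q,\Delta v$ of the optimal quantities.

**Lemma 4.6** (Response of the optimum). *Suppose that the old configuration is calm and $\varrho:=\|r\|+\|R\|\le\mu^2/k$. Then the following statements hold.*

*(a) $\|\Delta M\|\le2\|R\|+O(\mu\varrho)$. Moreover, $\|\Delta M\|_{\rm op}$ and $\max_i|\Delta q_i|$ are $O(\sqrt k\varrho)$.*

*(b) On the modified layer, $\|\Delta v-\beta r\|=O(\|R\|+\mu\varrho)$.*

*(c) The off-diagonal part of $\Delta M+R$ has norm $O(\mu\varrho)$.*

*Proof.* We have $|r_i|\le\mu^2$ and $\|R\|_{\rm F}\le\mu^2$. Hence the new rows are nonzero and satisfy $|a_i|^2\le2$. Eq. (1) gives
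$$\sum_i\omega_iv_i^\circ a_ia_i^\top=(M^\circ)^{-1}+R, \tag{6}$$
where the sum is over all rows of the new configuration. The anchors contribute $(1-\mu)I+O(\mu^2)$. Thus Lemma 3.4 applies to the new non-anchor rows with $\nu=2\mu$.

**Proof of part (a).** The new potential satisfies
$$\nabla F(M^\circ)=R+\omega\sum_{i=1}^k\big((q_i^\circ+r_i)^\beta-v_i^\circ\big)a_ia_i^\top .$$
Since $\omega k=\mu d/2$, Lemma 3.4 bounds the normalized norm of the last term by $O(\mu\|r\|)$. Lemma 3.3 gives the bound on $\Delta M$. The remaining bounds follow from $k\ge d$ and
$$\Delta q_i=r_i+a_i^\top\Delta Ma_i,$$
where $r_i:=0$ outside the modified layer.

**Proof of part (b).** Part (a) gives $\Delta v_i=\beta(1+O(\mu^2))\Delta q_i$. On the modified layer, Lemma 3.4 gives $\|(a_i^\top\Delta Ma_i)_i\|\le3\|\Delta M\|$. Substituting part (a) proves the claim.

**Proof of part (c).** Let $M:=M^\circ+\Delta M$. Subtracting Eq. (6) from Eq. (1) yields
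$$-M^{-1}\Delta M(M^\circ)^{-1}=R+\sum_i\omega_i\Delta v_ia_ia_i^\top .$$
The left-hand side is $-\Delta M$ up to an error of norm $O(\mu^2\varrho)$. The anchors contribute a diagonal matrix. Over the other rows, the first inequality of Lemma 3.4 gives $\sum_i\omega_i(\Delta v_i)^2=O(\mu d\varrho^2)$. Its second inequality then bounds their contribution by $O(\mu\varrho)$. □

### 4.4 Test directions

We need one notion of distance from past queries for matrices and another for vectors. The second is modeled on the Lagrange condition of Subsection 4.5.

**Definition 4.7** (Far matrices and explained vectors). *A symmetric matrix $Z$ is $\tau$-far from a space $\mathcal M$ of symmetric matrices if $\mathrm{sv}_{2\delta d+1}(Z-X)\ge\tau$ for every $X\in\mathcal M$. It is $\tau$-far on a subspace $E$ if this holds after compressing all matrices to $E$.*

*Let $\mathcal L=(y^s)_s$ be a list of at most $T$ vectors in $\mathbb R^k$. A vector $\phi\in\mathbb R^k$ is $\tau$-explained by $\mathcal L$ if there are symmetric $2d\times2d$ matrices $Z,Y_s$ and a space $\mathcal M$ of dimension at most $T$ such that $Z$ is $1$-far from $\mathcal M$ and all but $\delta k$ indices $i$ satisfy*
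$$\mathrm{sv}_{\delta d+1}\Big(\phi_iZ-\sum_sy_i^sY_s-X_i\Big)\le\tau\qquad\text{for some }X_i\in\mathcal M. \tag{7}$$

Compression does not increase singular values, so a matrix that is $\tau$-far on $E_j$ is $\tau$-far on every window containing $E_j$. Both notions are homogeneous: scaling the matrix or the vector scales $\tau$. Adding or subtracting a member of $\mathcal L$ preserves being $\tau$-explained, because the change can be absorbed into one $Y_s$.

**Lemma 4.8** (Test directions).

*(a) For every list $\mathcal L$ of at most $T$ vectors, there is an $h\in\{\pm1\}^k$ such that no $\phi$ with $\langle h,\phi\rangle>\|\phi\|/10$ is $(\|\phi\|/100)$-explained by $\mathcal L$.*

*(b) For every $j$ and every space $\mathcal M$ of dimension at most $T$, there is a symmetric $H$ supported on $E_j$, with zero diagonal and $\|H\|=1$, such that every symmetric $Z$ with $\langle H,Z\rangle>\|Z\|/10$ is $(\|Z\|/100)$-far from $\mathcal M$ on $E_j$.*

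*Proof.* Let $\mathcal G:=\frac1{100}\mathbb Z\cap[-100,100]$. Suppose that $\Psi\subseteq\mathcal G^N$ satisfies
$$\log|\Psi|<N/(8\cdot10^6). \tag{8}$$
By Hoeffding's inequality, some $h\in\{\pm1\}^N$ has $h^\top\psi/N\le1/20$ for all $\psi\in\Psi$. Then $h^\top\phi/N\le1/10$ whenever $\phi$ is within mean absolute distance $1/20$ of $\Psi$. In each part we construct such a $\Psi$ for the unit-norm counterexamples. We use that clipping a vector of mean square at most one to $[-100,100]$ moves it by at most $1/100$ on average.

**Proof of part (a).** Take $\tau=1/100$. Regard $Z$, the $Y_s$, and a spanning list of $\mathcal M$ as parameters. Let $I_i$ be the set of values of $\phi_i$ satisfying Eq. (7). Let $\psi_i$ be the least $g\in\mathcal G$ for which $I_i$ meets $(-\infty,g]$, or $100$ if there is none.

The condition $\mathrm{sv}_{\delta d+1}(B)\le\tau$ says that $(B-UV^\top)^\top(B-UV^\top)+LL^\top=\tau^2I$ for some $L$ and some $U,V$ with $\delta d$ columns. Fact 3.5-(b) therefore bounds the number of vectors $\psi$ by $k^{\mathrm{poly}(d)}$, with a polynomial independent of $C_1$. Eq. (8) holds with $N=k$ when $C_1$ is large.

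If $Z$ is $1$-far from $\mathcal M$, then $I_i$ has diameter at most $2\tau$, by Weyl's inequality
$$\mathrm{sv}_{2\delta d+1}(B-B')\le\mathrm{sv}_{\delta d+1}(B)+\mathrm{sv}_{\delta d+1}(B').$$
Thus $\psi_i$ is within $2\tau$ of the clipped $\phi_i$ whenever $\phi_i\in I_i$. A $\tau$-explained vector of norm one is consequently within mean distance $1/100+2/100+200\delta\le1/20$ of some $\psi$.

**Proof of part (b).** Let $N:=d(d-1)/2$, and let $\phi(Z)\in\mathbb R^N$ list the entries $\sqrt{d-1}\,Z_{ab}$ with $a<b$ in $E_j$. For symmetric $Z$, its mean square is at most $\|Z\|^2$.

Suppose that $\|Z\|=1$ and $Z$ is not $(1/100)$-far from $\mathcal M$ on $E_j$. Its compression then equals $X+UV^\top+W$. Here $X$ is the compression of a member of $\mathcal M$, $U,V\in\mathbb R^{d\times2\delta d}$, and $W$ is symmetric with $\|W\|_{\rm op}\le1/100$. Clip $\phi(X+UV^\top)$ and round it up to $\mathcal G$. The result is within mean distance $3/100$ of $\phi(Z)$.

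The coordinates of $\phi(X+UV^\top)$ are quadratic in $4\delta d^2+T\le5\delta d^2$ parameters. Fact 3.5-(a) gives at most $(10^6/\delta)^{5\delta d^2}$ rounded vectors, so Eq. (8) holds for small $\delta$. Define $H$ by $\phi(H)=h$. Then $\|H\|=1$ and $\langle H,Z\rangle=h^\top\phi(Z)/N$, which proves the claim. □

### 4.5 Moving along the fibers

Our adversary reveals the sum $\sum_iy_ia_ia_i^\top$ separately for each layer. Every revealed number is then the value of a polynomial in the rows of one layer.

A *smooth fiber* for a set of polynomials is a connected real-analytic submanifold $\mathcal V\subseteq(\mathbb R^{2d})^k$, closed as a subset, with two properties. The polynomials are constant on $\mathcal V$, and at every point the normal space of $\mathcal V$ lies in the span of their gradients. The whole space is a smooth fiber for the empty set.

**Lemma 4.9** (Answering a query). *Let $\mathcal V$ be a smooth fiber for a set of polynomials, and let $a\in\mathcal V$. After finitely many polynomials are added, the enlarged set has smooth fibers inside $\mathcal V$ that pass arbitrarily close to $a$.*

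*Proof.* It suffices to add one polynomial $P$. If $P$ is constant on $\mathcal V$, keep $\mathcal V$. Otherwise, analyticity implies that $P$ takes an interval of values on every neighborhood of $a$ in $\mathcal V$. By Sard's theorem, this interval contains a regular value of $P|_{\mathcal V}$. Take a component of that level set which meets the neighborhood. Its normal space is spanned by the old normal space and $\nabla P$. □

The adversary keeps each layer on a smooth fiber for the polynomials revealed so far. Suppose that a list $\mathcal L=(y^s)_s$ contains the answered vector queries on layer $j$, and a space $\mathcal M$ contains the answered matrix queries. Every normal vector at $a$ then has the form
$$\Big(\big(\textstyle\sum_sy_i^sY_s+X_i\big)a_i\Big)_{i=1}^k,\qquad Y_s\text{ symmetric},\quad X_i\in\mathcal M. \tag{9}$$
Here and below, matrices acting on layer $j$ are compressed to $W_j$.

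**Lemma 4.10** (The two moves). *Put $\eta:=\mu\zeta^2/60000$ and let $0<\rho\le\mu^2/k$. Consider a calm configuration whose layer $j$ lies at a point $a^\circ$ of its smooth fiber $\mathcal V$, with $\|a^\circ-z\|\le2\zeta$. Let $\mathcal L$ and $\mathcal M$ be as above, with length and dimension at most $T-1$.*

*(a) If $M^\circ$ is $\rho$-far from $\mathcal M$ on $E_{j-1}$, the layer can be moved within $\mathcal V$ so that, on this layer, $\|\Delta v\|\ge\eta\rho$ and the new $v$ is not $\eta\rho$-explained by $\mathcal L$.*

*(b) If $v^\circ$ on layer $j$ is not $\rho$-explained by $\mathcal L$, the layer can be moved within $\mathcal V$ so that $\|\Delta M\|\ge\eta\rho$ and the new optimal matrix is $\eta\rho$-far from $\mathcal M$ on $E_j$.*

*Each move satisfies $\|a-a^\circ\|\le\zeta$ and $\|r\|+\|R\|\le\rho$. The conclusions about the new optimum persist under all sufficiently small perturbations of the new configuration.*

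*Proof.* We first record a consequence of Lemma 4.4. Suppose that $\|a-a^\circ\|\le\zeta$, and that matrices $B_i$ in a common space of dimension at most $2T+1$ satisfy $B_ia_i=\lambda(a_i-a_i^\circ)$ for all $i$. Markov's inequality gives at most $\delta k/4$ indices with $|a_i-z_i|>r_0$, and at most $\delta k/36$ with $|a_i-a_i^\circ|>r_0$. Eq. (4) therefore yields
$$\mathrm{sv}_{\delta d+1}(B_i)\le|\lambda|\qquad\text{for all but }\delta k\text{ indices }i. \tag{10}$$
Put $\xi:=\mu\zeta^2\rho/200$, so that $\eta\rho=\xi/300$.

**Proof of part (a).** Let $\mathcal L'$ be $\mathcal L$ with $v^\circ$ appended, and take $h$ from Lemma 4.8-(a) for $\mathcal L'$. With the residuals of Eq. (5), minimize
$$J(a):=\|h-r/\xi\|^2+\frac{\|R\|^2}{(\mu\xi)^2}+\frac{\|a-a^\circ\|^2}{\zeta^2}$$
over $\mathcal V$. A minimizer exists because $\mathcal V$ is closed and $J$ is coercive. Put $\phi:=h-r/\xi$ at the minimizer. Since $J(a^\circ)=1$,
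$$\|\phi\|\le1,\qquad\|r\|\le2\xi,\qquad\|R\|\le\mu\xi,\qquad\|a-a^\circ\|\le\zeta .$$

The gradients of the three terms with respect to $a_i$ are $-4\phi_iM^\circ a_i/(k\xi)$, a common multiple of $v_i^\circ Ra_i$, and $2(a_i-a_i^\circ)/(k\zeta^2)$. Their sum has the form of Eq. (9). Hence there are $Y_s$ and $X_i\in\mathcal M$ such that
$$\Big(\phi_iM^\circ-\sum_{y^s\in\mathcal L'}y_i^sY_s-X_i\Big)a_i=\frac{\xi}{2\zeta^2}(a_i-a_i^\circ).$$
The matrix $M^\circ/\rho$ is $1$-far from $\mathcal M$ on $W_j$. By Eq. (10), $\phi$ is $(\mu/400)$-explained by $\mathcal L'$. If $\langle h,\phi\rangle\ge1/2$, then $1/2\le\|\phi\|\le1$, which contradicts the choice of $h$. Therefore $\langle h,r\rangle>\xi/2$.

For small $\mu$, Lemma 4.6-(b) now gives
$$\langle h,\Delta v\rangle>0.45\,\beta\xi,\qquad\|\Delta v\|<4.5\,\beta\xi. \tag{11}$$
By the choice of $h$, the vector $\Delta v$ is not $(\xi/300)$-explained by $\mathcal L'$. Hence $v^\circ+\Delta v$ is not $(\xi/300)$-explained by $\mathcal L$.

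**Proof of part (b).** Let $\mathcal M':=\mathcal M+\mathbb RM^\circ$, and take $H$ from Lemma 4.8-(b) for $\mathcal M'$ and $E_j$. Minimize
$$J(a):=\|H+R/\xi\|^2+\frac{\|r\|^2}{\xi^2}+\frac{\|a-a^\circ\|^2}{\zeta^2}$$
over $\mathcal V$, and put $Z:=H+R/\xi$ at the minimizer. As before,
$$\|Z\|\le1,\qquad\|R\|\le2\xi,\qquad\|r\|\le\xi,\qquad\|a-a^\circ\|\le\zeta .$$

The first term has gradient $2\mu v_i^\circ Za_i/(k\xi)$ with respect to $a_i$, and the second has gradient proportional to $M^\circ a_i$. Thus there are $Y_s$ and $X_i\in\mathcal M'$ such that
$$\Big(v_i^\circ Z-\sum_{y^s\in\mathcal L}y_i^sY_s-X_i\Big)a_i=-\frac{\xi}{\mu\zeta^2}(a_i-a_i^\circ)=-\frac\rho{200}(a_i-a_i^\circ).$$
If $\langle H,Z\rangle\ge1/2$, then $200Z$ is $1$-far from $\mathcal M'$ on $W_j$. Eq. (10) would then make $v^\circ$ $\rho$-explained by $\mathcal L$, contrary to the hypothesis. Therefore $\langle H,-R\rangle>\xi/2$.

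Since $H$ has zero diagonal, parts (a) and (c) of Lemma 4.6 give, for small $\mu$,
$$\langle H,\Delta M\rangle>0.45\,\xi,\qquad\|\Delta M\|<4.5\,\xi. \tag{12}$$
Thus $\Delta M$ is $(\xi/300)$-far from $\mathcal M'$ on $E_j$, and $M^\circ+\Delta M$ is $(\xi/300)$-far from $\mathcal M$ there.

In both parts, $\|r\|+\|R\|\le3\xi\le\rho$. The conclusions about the optimum follow from the strict inequalities (11) and (12), so they persist by continuity. □

We now fix $\mu$ and alternate the two moves.

**Lemma 4.11** (Surviving uncertainty). *The layered gadget has $\mathrm{poly}(t)$ rows. There are a constant $C=C(p)$ and an adversary strategy such that, after $t$ rounds of the query game, the calm configurations consistent with all answers include*

*(a) two in which some Lewis weight differs by a factor of at least $1+e^{-Ct}$, and*

*(b) two whose optimal matrices are at Frobenius distance at least $e^{-Ct}$.*

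*Proof.* Put $\rho_i:=\eta^i\mu^3/k$, and let $y^j,X^j$ be the queries of round $j$. We maintain that, before round $j$, the optimal matrix is $\rho_{2j-2}$-far from $\mathrm{span}(X^1,\dots,X^{j-1})$ on $E_{j-1}$. This holds for $j=1$ because the initial optimum is $I$.

On receiving $y^j$, apply Lemma 4.10-(a) to layer $j$, with that span and with $\mathcal L=(y^1,\dots,y^j)$. Then apply Lemma 4.9 in every layer and answer $y^j$. We choose these perturbations small enough that $v$ on layer $j$ is still not $\rho_{2j-1}$-explained by $\mathcal L$.

On receiving $X^j$, apply Lemma 4.10-(b) to layer $j$ with $\mathcal M=\mathrm{span}(X^1,\dots,X^j)$. Answer $X^j$ through Lemma 4.9 in the same way. This restores the invariant. The fibers are nested, so all earlier answers remain correct.

Each layer undergoes only two moves, apart from perturbations that we may make arbitrarily small. The condition $\|a^\circ-z\|\le2\zeta$ therefore holds before each move. By Lemma 4.6-(a), all moves together change $M_*$ in operator norm, and each $q_i$, by $O(\sqrt k\sum_i\rho_i)=O(\mu^3)$. The implicit constant here is independent of $\mu$, so every configuration is calm.

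After round $t$, the adversary plays round $t+1$ against zero queries. Its first move changes some $v_i$ by at least $\rho_{2t+1}$, and the corresponding Lewis weight is $\omega v_i^{\gamma/\beta}$ with $v_i\le2$. Its second move changes $M_*$ by at least $\rho_{2t+2}$. Since $k=\mathrm{poly}(t)$, we have $\rho_{2t+2}=e^{-O(t)}$, which proves both claims. □

### 4.6 Amplification

The next lemma is where the strict inequality $p>4$ is essential.

**Lemma 4.12** (Amplifier). *For $0<\epsilon_0<1$ and $t\ge1$, there is a chain with $c_1+\sum_jD_j\le(e^t/\epsilon_0)^{O(1)}$ and the following properties. Its solution always satisfies $s_1\le\max\{x_0,2\}$. For any inputs $x_0\le1$ and $x_0'\ge e^{\epsilon_0}$, the two values of $s_K^\gamma$ differ by a factor of at least $e^t$.*

*Proof.* Put
$$\theta:=\frac{1+\beta}2>1,\qquad\kappa:=\frac{\beta-1}{8\beta^2},\qquad\lambda_j:=\epsilon_0\theta^j,\qquad\kappa_j:=\kappa e^{-2\beta^2\lambda_{j-1}},$$
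and let $K$ be least with $\lambda_K\ge t$. Set $D_K:=1$ and $c_K:=1/\kappa_K$. For $j=K-1,\dots,1$, set
$$D_j:=\Big\lceil\frac1{\kappa_j\kappa_{j+1}}\Big\rceil D_{j+1},\qquad b_j:=\frac{c_{j+1}(1-\kappa_{j+1})}{D_j},\qquad c_j:=\frac{(1-b_j)D_j}{\kappa_j}.$$
Put $b_K:=0$. Backward induction gives $0<c_j\le D_j/\kappa_j$ and $0\le b_j\le\kappa_j$. The size bound follows from $K=O(1+\log(t/\epsilon_0))$ and $\sum_{j<K}\lambda_j=O(t)$.

The stationarity equations of Eq. (2) are
$$1=x_j\big((1-b_j)s_j^\beta+b_js_{j+1}^\beta\big), \tag{13}$$
with the last term absent for $j=K$. In particular, if $x_{j-1}=1$, then all later variables equal one.

After the variables beyond $x_j$ are minimized out, $x_j$ interacts with $x_{j-1}$ only through $s_j^\gamma$, whose mixed partial derivative is positive. The optimal $x_j$ is therefore a nonincreasing function of $x_{j-1}$. It follows that the numbers $\log x_j$ alternate weakly in sign. If $x_0\ge1$, this gives $s_1\le x_0$. If $x_0\le1$, then $x_1\ge1$, and Eq. (13) gives $s_1\le2$.

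Now let $x_0\ge e^{\epsilon_0}$. We prove by induction that $(-1)^j\log x_j\ge\lambda_j$. Write $y:=\lambda_{j-1}$, $z:=|\log x_j|$, and $b:=1-(1-b_j)(1-\kappa_j)\le2\kappa_j$. We must show that $z\ge\theta y$.

Suppose first that $x_{j-1}\ge e^y$. Then $x_j=e^{-z}$ and $s_{j+1}\ge x_j$. Taking logarithms in Eq. (13) and using concavity gives $z(1+\beta b)\ge\beta(1-b)y$. This implies $z\ge\theta y$, because $b\beta(1+\theta)\le4\kappa\beta^2=\beta-\theta$.

Suppose next that $x_{j-1}\le e^{-y}$. Then $x_j=e^z$ and $s_{j+1}\le x_j$. Convexity of $x^\beta$ gives $1\le e^z((1-b)e^{-\beta y}+be^{\beta z})$, and hence
$$\beta y-z\le b\big(e^{\beta(y+z)}-1\big)\le b\,\beta(y+z)e^{\beta(y+z)} .$$
If $z<\theta y$, the left-hand side exceeds $(\beta-\theta)y$. The right-hand side is then at most $4\kappa_j\beta^2ye^{2\beta^2y}=(\beta-\theta)y$, a contradiction.

Thus $(-1)^K\log x_K$ is at least $t$ when $x_0\ge e^{\epsilon_0}$, while it is at most zero when $x_0\le1$. Eq. (13) gives $s_K^\gamma=x_K^{-\gamma/\beta}$, which completes the proof. □

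## 5 Sublogarithmic entrance at $p=4$

Throughout this section $p=4$ and all masses equal one. Subsection 5.1 gives the algorithm and its guarantee, and Subsection 5.2 proves the contraction behind it.

### 5.1 Algorithm and theorem

The update and output rule of Algorithm 1 are those of [Lee16, Pad26], written for $v=w^{1/2}$. Our contribution is the stopping time.

**Algorithm 1** Computation of $\sigma_4(A)$

> **procedure** CriticalLewisWeights$(m,\epsilon,\mathcal O_A)$ ▷ Theorem 5.1
> 1. $\Lambda\leftarrow\log(4(\log m)/\epsilon)$, $\;s\leftarrow\max\{2^{16},(\log m)/\Lambda\}$
> 2. $T\leftarrow\lceil16(2\log m+s\Lambda)/\log s\rceil$
> 3. $v\leftarrow\mathcal O_A(\mathbf 1)$
> 4. **repeat** $T$ times: $v\leftarrow\mathcal O_A(v)^{1/2}$
> 5. **return** $\widehat w\leftarrow(\mathcal O_A(v)/v)^2$

For the analysis, let $w_i:=q_i^2$ be the Lewis weights and $e_i:=M_*^{1/2}a_i/\sqrt{q_i}$. These are unit vectors, and Eq. (1) gives $\sum_iw_ie_ie_i^\top=I$. For an iterate $v$, define
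$$x_i:=\frac{v_i}{q_i},\qquad N:=\sum_iw_ix_ie_ie_i^\top,\qquad\Psi(v):=\sum_iw_if(\log x_i),$$
where
$$f(u):=\begin{cases}u^se^{2u},&u\ge0,\\ |u|^se^{|u|},&u<0.\end{cases}$$
Then $\mathcal O_A(v)_i/v_i=q_i\,e_i^\top N^{-1}e_i$.

**Theorem 5.1** (Formal version of Theorem 1.2). *For every non-degenerate $A$ with $m\ge3$ and every $0<\epsilon\le1$, Algorithm 1 returns an $\epsilon$-estimate of $\sigma_4(A)$ in*
$$O\Big(\frac{\log m}{\log(2+(\log m)/\Lambda)}+\Lambda\Big),\qquad\Lambda=\log\frac{4\log m}\epsilon,$$
*oracle rounds. This is $O(\log m/\log\log m)$ for $\epsilon\ge\exp(-\sqrt{\log m})$, and $o(\log m)$ whenever $\epsilon=m^{-o(1)}$.*

*Proof.* As in [Son26, Lemma 4.6], $q_i\le1$ implies $(A^\top A)^{-1}\preceq M_*$ and $\operatorname{tr}[A^\top AM_*]\le m$. The initial iterate therefore has $1/m\le x_i\le1$. Since $\sum_iw_i=n\le m$, its potential is at most $m^2(\log m)^s$.

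Lemma 5.2, proved below, shows that the final iterate satisfies
$$\Psi(v)\le s^{-T/16}m^2(\log m)^s\le(\epsilon/4)^s .$$
By the same lemma, every eigenvalue of $N$ then lies in $[e^{-\epsilon/4},e^{\epsilon/4}]$. Hence
$$\widehat w_i/w_i=(e_i^\top N^{-1}e_i)^2\in[e^{-\epsilon/2},e^{\epsilon/2}]\subseteq[1-\epsilon,1+\epsilon].$$

The algorithm uses $T+2$ rounds. If $s=(\log m)/\Lambda$, then $T=\lceil48\log m/\log s\rceil$. Otherwise $\log m\le2^{16}\Lambda$ and $T=O(\Lambda)$. □

### 5.2 High-moment contraction

Direct differentiation gives $f''\ge\max\{0,2f'\}$. Thus both $x\mapsto f(\log x)$ and $x\mapsto f(\frac12\log x)$ are convex on $(0,\infty)$. This reduces one iteration to a scalar inequality.

**Lemma 5.2** (One round). *Every eigenvalue $\lambda$ of $N$ satisfies $|\log\lambda|^s\le\Psi(v)$. Moreover, $\Psi(\mathcal O_A(v)^{1/2})\le s^{-1/16}\Psi(v)$.*

*Proof.* Let $g_j$ be an orthonormal eigenbasis of $N$, with eigenvalues $\lambda_j$, and put $\pi_{ij}:=w_i(e_i^\top g_j)^2$. Then
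$$\sum_i\pi_{ij}=1,\qquad\sum_j\pi_{ij}=w_i,\qquad\lambda_j=\sum_i\pi_{ij}x_i .$$
Jensen's inequality gives $\sum_jf(\log\lambda_j)\le\Psi(v)$, which proves the first claim.

The next iterate $v^+$ satisfies $(x_i^+)^2=x_i\,e_i^\top N^{-1}e_i=\sum_j(\pi_{ij}/w_i)(x_i/\lambda_j)$. Therefore
$$\Psi(v^+)\le\sum_{i,j}\pi_{ij}f\Big(\frac{\log x_i-\log\lambda_j}2\Big)\le s^{-1/8}\sum_{i,j}\pi_{ij}\Big(2f(\log x_i)-f'(\log\lambda_j)\Big(\frac{x_i}{\lambda_j}-1\Big)\Big)=2s^{-1/8}\Psi(v).$$
The first step is Jensen's inequality, and the second is Lemma 5.3. The third uses $\sum_i\pi_{ij}(x_i/\lambda_j-1)=0$. Finally, $2s^{-1/8}\le s^{-1/16}$ because $s\ge2^{16}$. □

**Lemma 5.3** (Nonlinear centering). *For all $u,\nu\in\mathbb R$,*
$$f\Big(\frac{u-\nu}2\Big)\le s^{-1/8}\big(f(u)+G\big),\qquad G:=f(u)-f'(\nu)(e^{u-\nu}-1).$$

*Proof.* Convexity of $f(\log x)$ gives $G\ge f(\nu)\ge0$. Write $a:=|\nu|$, $b:=|u|$, and $L:=f((u-\nu)/2)$. If $u\nu\ge0$, then $|u-\nu|\le\max\{a,b\}$. Hence $L\le2^{-s}\max\{f(u),f(\nu)\}$, which suffices.

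If $\nu<0<u$, then
$$L=\Big(\frac{a+b}2\Big)^se^{a+b},\qquad f(u)=b^se^{2b},\qquad G\ge sa^{s-1}e^a(e^{a+b}-e^b)\ge sa^se^{a+b}.$$
If $u<0<\nu$, then
$$L=\Big(\frac{a+b}2\Big)^se^{(a+b)/2},\qquad f(u)=b^se^b,\qquad G\ge sa^{s-1}e^{2a}(1-e^{-a})\ge sa^se^{3a/2}.$$

Put $y:=(\log s)/(2s)<\log2$. If $b\le e^ya$, then $b\le2a$ and $((a+b)/2)^s\le\sqrt s\,a^s$. In both cases this gives $L\le s^{-1/2}G$. If $b>e^ya$, then $a<b$ and
$$\frac{a+b}2\le\frac{1+e^{-y}}2\,b\le e^{-y/4}b .$$
In both cases this gives $L\le s^{-1/8}f(u)$. □
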